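# The Logarithmic Price of Open-Loop Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open-loop reinforcement learning replaces a feedback policy by a fixed action sequence, and is generally expected to work only if the desired behavior is stable. We show that stability is not needed. In dissipative nonlinear systems satisfying a controllability condition, one fixed sequence, started from an unknown state, earns a total reward within $O(\log T)$ of the best feedback policy over a horizon $T$. This order is optimal when the task is to hold an unstable equilibrium. The sequence can also be learned: given one good trajectory, $O(\log T)$ open-loop rollouts suffice. We verify the assumptions for generic underdamped, fully actuated mechanical systems, and we determine exactly when an inverted pendulum can be balanced blindly.

**Keywords:** Reinforcement learning, Open-loop control, Value of feedback

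## 1 Introduction

A reinforcement learning (RL) agent normally learns a policy, which looks at the state before choosing each action. Eberhard, Vernade and Muehlebach (2025) proposed *open-loop RL*, in which the agent sees states during training but outputs only a fixed action sequence. Their off-trajectory algorithm is competitive with deep RL on locomotion tasks with a random initial state. They leave open how far the paradigm reaches, and they expect long horizons to require stable, non-chaotic behavior. Their first example of a task that needs feedback is balancing an inverted pendulum, with vibrational control noted as an exception.

The reason for this expectation is simple. Along an unstable trajectory, any uncertainty about the initial state grows exponentially. A blind controller should therefore either fail or pay for stabilization at every step, losing reward in proportion to $T$.

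We show that, for a broad class of systems, the loss is logarithmic in $T$. The class is defined by volume contraction, which friction provides, and by a controllability condition. The optimal behavior may be unstable or chaotic, and the initial uncertainty may be of any bounded size. We first prove matching upper and lower bounds on the loss. We then give a model-based method that finds the sequence from one reference trajectory and $O(\log T)$ rollouts, tolerating a model error that is independent of $T$, and we show that the model can be removed. Finally, we apply the results to mechanical systems.

**Related work.** The closest predecessors are vibrational control (Meerkov, 1980) and sensorless manipulation (Erdmann and Mason, 1988). Our construction also uses Mañé's idea of exchanging expanding and contracting directions, as developed by Bochi and Viana (2005). To our knowledge, neither the logarithmic loss nor its learnability was known. Appendix A gives a detailed comparison.

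## 2 Background

The state space $\mathcal X$ is a product of a torus and a Euclidean space, with total dimension $D$ and flat distance $d$. The action space is $\mathcal U=\mathbb R^K$, and the dynamics are
$$x_{t+1}=f(x_t,u_t)+\sigma w_t .$$
The initial state has an arbitrary law $\nu$ on a compact set $\mathcal X_0$. The disturbances $w_t$ are independent and uniform on the unit ball. The main case is $\sigma=0$, where we read $\log(1/\sigma)$ as $\infty$.

The return is $J=\mathbb E\sum_{t<T}r(x_t,u_t)$. We study the *value of feedback*
$$\Gamma(T,\sigma)\doteq\sup_\pi J(\pi)-\sup_{u_{0:T-1}}J(u_{0:T-1}),$$
where $\pi$ ranges over all policies that observe the state exactly.

**Words and loops.** A *word* $a$ is a finite action sequence of length $|a|$, and $ab$ denotes $a$ followed by $b$. Executing $a$ from $x$ without disturbances gives the final state $f_a(x)$, the Jacobian $M_a(x)\doteq\partial_xf_a(x)$, and the total reward $R_a(x)$. A *loop* at $x$ is a nonempty word with $f_a(x)=x$.

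The letters $C$ and $c$ denote positive constants that may change from line to line. They do not depend on $T$, $\sigma$, or the length of a word.

## 3 Method

Suppose that the possible states form a cloud of diameter $e^{-n}$. The cloud can follow any trajectory for a time proportional to $n$. In doing so, it is stretched in some directions but loses volume overall. A short maneuver can then turn its long axis into the direction that a second pass will compress. After a bounded number of passes and maneuvers, the diameter is $e^{-(1+c)n}$. The time between maneuvers can therefore grow geometrically, and only $O(\log T)$ maneuvers are paid for.

### 3.1 The value of feedback

We make three assumptions.

**Assumption 1.** The map $f$ is $C^\infty$, and each $f(\cdot,u)$ is injective. For some $L\ge2$, the norms of $\partial_xf$, $(\partial_xf)^{-1}$ and $\partial_x^2f$ are at most $L$. The reward is locally Lipschitz, is $L$-Lipschitz in $x$, and has compact superlevel sets in $\mathcal X\times\mathcal U$.

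In particular, large actions are costly. For a word of length $P$, the chain rule gives
$$\|M_a^{\pm1}\|\le L^P,\qquad \|M_a(x)-M_a(y)\|\le L^{2P}d(x,y),\tag{1}$$
and disturbances move each state along the word by at most $L^P\sigma$.

**Assumption 2.** There are $\kappa>0$, $\gamma\in(0,1)$ and $\Delta>0$ such that, for all $x,y,u$:

- (a) $|\det\partial_xf(x,u)|\le e^{-\kappa}$;
- (b) $d(f(x,u),f(y,u))\le\gamma\, d(x,y)+\Delta$.

Thus volumes shrink, and trajectories driven by the same actions stay a bounded distance apart. Nearby trajectories may still diverge exponentially.

**Assumption 3.**

- (a) For all states $x,y$ and all lines $\ell,\ell'$ through the origin of $\mathbb R^D$, some word satisfies $f_a(x)=y$ and $M_a(x)\ell=\ell'$.
- (b) There is a state $x_\circ$ such that any two states can be brought into any neighborhood of $x_\circ$ by a common word.

Part (a) asks that we can steer a state together with one tangent direction. Part (b) concerns only pairs of states. Neither part includes a bound on time or cost. We can now state the main result.

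**Theorem 4.** Under Assumptions 1–3, there are $C,\sigma_0>0$ such that, for all $T\ge2$, all $\sigma\in[0,\sigma_0]$ and all laws $\nu$ on $\mathcal X_0$,
$$\Gamma(T,\sigma)\le C\Big(\log T+\frac{T}{\log(1/\sigma)}\Big).$$
In particular, $\Gamma(T,0)\le C\log T$.

*Proof.* See Appendix B, which constructs the inputs of Algorithm 1. The words $c_i$ gather the initial distribution near $x_\circ$. The loops $s$ and $b_i$ contract a neighborhood of $x_\circ$, and each $b_i$ is optimal up to an additive constant. ∎

> **Algorithm 1: Assembling the action sequence**
>
> **Input:** words $c_1,\dots,c_N$ and $s$; words $b_1,\dots,b_I$ of geometrically increasing length; constants $m_0,m_1$.
>
> 1. Append $\lceil2N\log T\rceil$ words drawn independently and uniformly from $c_1,\dots,c_N$.
> 2. Append $m_0$ copies of $s$.
> 3. For $i=1,\dots,I$, append $m_1$ copies of $b_i$.
> 4. While some $b_i$ fits into the remaining time, append the longest one that does. Pad with zeros.

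Both terms in Theorem 4 are necessary.

**Theorem 5.** Suppose that Assumptions 1–3 hold and that $\nu$ has a bounded density. Let $r$ have a unique maximizer $(x^\star,u^\star)$, with $f(x^\star,u^\star)=x^\star$. Suppose that the linearization at this point is stabilizable and has an eigenvalue of modulus greater than one. Then, for all sufficiently large $T$ and all sufficiently small $\sigma\ge0$,
$$\Gamma(T,\sigma)\ge c\Big(\log T+\frac{T}{\log(1/\sigma)}\Big).$$

*Proof.* See Appendix C. ∎

### 3.2 Model-based open-loop RL

Let $\sigma=0$, and suppose that $f$ is unknown. In a *rollout*, the learner commits to $T$ actions and then sees the resulting states, starting from a fresh $x_0\sim\nu$.

The learner also receives one *reference trajectory* of the true system. It has length $T$ and average reward $\bar r$, and its states and actions stay in a given compact set $\mathcal Z$. It could be one episode of a feedback controller. In a balancing task with a known equilibrium, it is simply the constant trajectory.

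The longest words in Algorithm 1 are tuned to exponential precision. Nevertheless, a model of fixed accuracy is enough to find them.

**Theorem 6.** Let the model $\tilde f$ satisfy Assumptions 1–3. There are $\delta,C>0$, a compact set $\mathcal Z'\subset\mathcal X\times\mathcal U$, and an algorithm with the following property. Suppose that $f$ satisfies Assumptions 1 and 2 with the same constants, and that $\|f-\tilde f\|_{C^3(\mathcal Z')}\le\delta$. Then, for every $T\ge2$, the algorithm uses at most $C\log T$ rollouts, and with probability at least $1-2/T$ its output satisfies
$$J(u_{0:T-1})\ge\bar rT-C\log T.\tag{2}$$

*Proof.* See Appendix D. The model supplies a first guess for each maneuver, and Newton's method refines it on the true system. ∎

If the reference trajectory is optimal, the output is within $O(\log T)$ of the best feedback policy.

### 3.3 Model-free open-loop RL

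Since $\delta$ does not depend on $T$, the model can itself be chosen from data.

**Corollary 7.** Fix $r$, $\mathcal X_0$, $\mathcal Z$, and the constants in Assumptions 1 and 2. There is a single algorithm such that, for every $f$ satisfying Assumptions 1–3, the following holds with probability tending to one as $T\to\infty$. The algorithm uses at most $C\log T$ rollouts, and its output satisfies (2). Here $C$ depends on $f$.

*Proof.* See Appendix D. ∎

## 4 Examples

### 4.1 Mechanical systems

Consider $K$ actuated joints with angles $q\in(\mathbb R/2\pi\mathbb Z)^K$, velocities $v\in\mathbb R^K$, a smooth potential $W$, and friction $1-\gamma$:
$$v_{t+1}=\gamma v_t-\nabla W(q_t)+u_t,\qquad q_{t+1}=q_t+v_{t+1}.\tag{3}$$
A configuration $q$ is *underdamped* if all eigenvalues of $\nabla^2W(q)$ lie strictly between $(1-\sqrt\gamma)^2$ and $(1+\sqrt\gamma)^2$. This means that all modes oscillate when a constant torque holds the system at $q$.

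**Theorem 8.** Let $\gamma\in(0,1)$, and let $r$ be as in Assumption 1. Among the potentials that have an underdamped configuration, Assumptions 1–3 hold on a $C^3$-open and dense set.

*Proof.* See Appendix E. ∎

The underdamped configuration may be far from everything that the task rewards.

### 4.2 Inverted pendulum

Take $K=1$, $W(q)=-\beta\cos q$ with $\beta>0$, and $r=-\cos q-|v|-u^2$. The goal is to rest upright at $q=\pi$.

**Theorem 9.** Let $\gamma\in(0,1]$, and let $\nu$ have a bounded density. If $\gamma<1$ and $\beta>(1-\sqrt\gamma)^2$, then $\Gamma(T,0)=\Theta(\log T)$. Otherwise, $\Gamma(T,0)=\Omega(T)$.

*Proof.* See Appendix E. ∎

Blind balancing is thus cheap exactly when the friction is positive and below critical damping. The two failing regimes show the roles of Assumptions 2 and 3(a).

## 5 Discussion

For the systems studied here, the usefulness of open-loop control does not depend on the stability of the desired motion. Friction removes uncertainty at a constant rate, and a few maneuvers distribute this gain over all directions. Without disturbances, the best open-loop average reward therefore approaches the closed-loop one at the rate $\log T/T$. With disturbances, Theorems 4 and 5 identify an additional loss of order $1/\log(1/\sigma)$ per step.

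**Limitations.** This last loss decays slowly, so feedback remains valuable at moderate noise levels. The learning results use exact state observations and a reference trajectory. We do not prove that $O(\log T)$ rollouts is optimal, and the model selection in Corollary 7 is not computationally explicit. The constants may grow quickly with the dimension. Finally, we allow unbounded, though penalized, actions, and we have not verified the assumptions for underactuated systems. Contact dynamics are not covered.

## Appendix A. Related work

Meerkov (1980) showed that zero-mean oscillations of the entries of a nonderogatory matrix can stabilize the corresponding linear system exactly when the trace is negative. Bellman et al. (1985) treat nonlinear equilibria, and Arnold et al. (1983) treat random oscillations. Assumption 2(a) is the analogue of this trace condition. These methods vibrate at all times, so any action cost leads to a loss linear in $T$. Mombaur et al. (2005) compute open-loop stable periodic motions numerically.

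Lemma 12 below is a finite version of the exterior-power argument of Bochi and Viana (2005). That mixing directions creates sinks in dissipative systems is familiar from Bonatti et al. (2003). The passage from pairs of states to many states goes back to Černý (1964), and nested basins of attraction were used by Burridge et al. (1999). Sensorless manipulation (Erdmann and Mason, 1988) and ensemble control (Agrachev and Sarychev, 2020) study which configurations a common input can reach, rather than the reward lost over a long horizon.

Touchette and Lloyd (2000) observed that dissipation can substitute for information. Garcia et al. (2019) bound the required feedback rate from below by volume growth, a bound that is vacuous under Assumption 2. Kawan (2020) studies the feedback rate needed to remain in a hyperbolic set.

On the learning side, Eberhard et al. (2025) prove convergence to stationarity from a fixed initial state, under Jacobian errors that are exponentially small in the horizon. Pfrommer et al. (2023) also obtain stationarity from a fixed initial state, and they handle instability with feedback gains.

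## Appendix B. Proof of Theorem 4

We first make Assumption 3(a) uniform. Let $\mathcal Y$ be the manifold of pairs $z=(x,\ell)$, and let $F_a(z)\doteq(f_a(x),M_a(x)\ell)$. The argument is standard (cf. Sussmann, 1976).

**Lemma 10.** Let $\mathcal K\subset\mathcal X$ be compact. Any $z,z'\in\mathcal Y$ with states in $\mathcal K$ are joined by a word $g$ of bounded length and with bounded actions, such that $\partial_gF_g(z)$ has a right inverse of bounded norm. The bounds are uniform in $z$ and $z'$.

*Proof.* Fix $z$. The images of the countably many smooth maps $\mathcal U^n\ni a\mapsto F_a(z)$ cover $\mathcal Y$. By Sard's theorem, one of these maps has a surjective derivative at some $a$. Append a word $b$ that leads from $F_a(z)$ to $z'$. Since $F_b$ is a local diffeomorphism, the derivative is also surjective at $ab$. By the implicit function theorem, all pairs near $(z,z')$ are joined by words near $ab$. Compactness finishes the proof. ∎

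We call these words *maneuvers* and write $m$ for their maximal length. Their rewards are bounded. Next, we bound what any controller can earn.

**Lemma 11.** There is $\rho\in\mathbb R$ with the following properties.

- (a) For small $\sigma$, every policy has return at most $\rho T+C(1+T/\log(1/\sigma))$.
- (b) For every $T$, some disturbance-free trajectory of length $T$ has average reward at least $\rho$ and stays in a compact set $\mathcal Z$ that is independent of $T$.

*Proof.* Let $V_n$ be the largest reward of a disturbance-free trajectory of length $n$ with free initial state. It is attained because $r$ has compact superlevel sets. The sequence is subadditive, so $\rho\doteq\lim V_n/n$ exists and $V_n\ge\rho n$. The limit is finite because loops exist.

Take any trajectory, and delete its leading and trailing steps with $r<\rho$. This does not decrease $\sum(r-\rho)$. If anything remains, it begins and ends in a fixed compact set, so a maneuver closes it into a loop. The loop can be repeated, so its average reward is at most $\rho$. Hence $V_n\le\rho n+C$.

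This proves (a) for $\sigma=0$. For $\sigma>0$, cut the episode into blocks of length $n=\lfloor\log(1/\sigma)/(2\log L)\rfloor$. On each block, the reward exceeds that of the disturbance-free trajectory with the same start and actions by at most $nL^{n+1}\sigma\le C$. Summing over the blocks gives (a).

For (b), take a trajectory attaining $V_T$. Each of its rewards $r_t$ satisfies $\rho T\le V_t+r_t+V_{T-t-1}$, so $r_t\ge\rho-2C$. This confines the trajectory to a compact set. ∎

The following lemma turns contraction of volume into contraction of distance.

**Lemma 12.** For every $\Lambda\ge1$, there are integers $j,n_0$ with the following property. Let $n\ge n_0$, $\|M_0^{\pm1}\|\le2L^n$ and $|\det M_0|\le2e^{-\kappa n}$. Set $M_{i+1}=M_iG_iM_i$, where $\|G_i^{\pm1}\|\le\Lambda$ and $G_i$ maps the first left singular vector of $M_i$ to a multiple of its last right singular vector. Then
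$$\|M_j\|\le\exp\big(-2^j\kappa n/(3D)\big).$$

*Proof.* For $D=1$, take $j=0$. Let $D\ge2$. For a matrix $M$ with singular values $s_1\ge\dots\ge s_D>0$, define
$$\chi_k(M)\doteq\log(s_1\cdots s_k)-\tfrac kD\log|\det M|\ge0,$$
$$\chi(M)\doteq\sum_{k<D}\chi_k(M)=\frac12\sum_{k<D}k(D-k)\log\frac{s_k}{s_{k+1}}\le\frac{D^2}{8}\log\frac{s_1}{s_D}.$$

Write $M=U\Sigma V^\top$, and let $G$ be as in the statement. Then $MGM$ has the singular values of $\Sigma G'\Sigma$, where $G'=V^\top GU$. The first column of $G'$ vanishes except in its last entry. Hence the leading $k\times k$ minor of $G'$ is zero for every $k<D$.

Every other $k\times k$ minor of $\Sigma G'\Sigma$ has modulus at most $\Lambda^k(s_1\cdots s_k)^2s_{k+1}/s_k$. The product of the $k$ largest singular values of a matrix is the norm of its matrix of $k\times k$ minors. Therefore
$$\chi_k(MGM)\le2\chi_k(M)-\log(s_k/s_{k+1})+C.$$
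Summing over $k$ gives $\chi(MGM)\le2\theta\chi(M)+C$, where $\theta=1-4/D^2\in[0,1)$.

It follows that $\chi(M_j)\le2^j(\theta^j\chi(M_0)+C)$. Moreover, $\chi(M_0)\le2D^2n\log L$. Thus
$$\log\|M_j\|\le\chi(M_j)+\tfrac1D\log|\det M_j|\le2^j\big(2\theta^jD^2n\log L-\kappa n/D+C\big).$$
Choose $j$ such that $2\theta^jD^2\log L\le\kappa/(2D)$, and then choose $n_0$ large. ∎

Given a long loop $a_0$ at $x_\circ$, define $a_{i+1}=a_ig_ia_i$. Here $g_i$ is a maneuver from $x_\circ$ to $x_\circ$ whose Jacobian is a valid choice of $G_i$. The resulting loop $b=a_j$ consists of $2^j$ copies of $a_0$ and $2^j-1$ maneuvers. With $\lambda\doteq\kappa/(4D)$, Lemma 12 gives
$$\|M_b(x_\circ)\|\le\tfrac12e^{-\lambda|b|}\tag{4}$$
whenever $|a_0|$ exceeds a constant. Note that $\lambda\le\log L$.

In particular, contracting loops exist. Let $s$ be a maneuver from $x_\circ$ to $x_\circ$, followed by enough copies of a contracting loop that $\|M_s(x_\circ)\|\le1/4$. The derivative of $f_s(x_\circ)$ with respect to the actions is then surjective. Fix a closed ball $B$ around $x_\circ$, of radius at most one, on which $\|M_s\|\le1/2$.

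**Lemma 13.** There are words $c_1,\dots,c_N$ and a compact set $\mathcal K=\mathcal K_1\cup\dots\cup\mathcal K_N$ containing $\mathcal X_0$ and $B$, such that each $c_i$ maps $\mathcal K$ into $\mathcal K$ and $B\cup\mathcal K_i$ into $B$. These inclusions persist under sufficiently small disturbances and perturbations of $f$.

*Proof.* Let $\mathcal K$ be a closed ball around $x_\circ$ that contains $\mathcal X_0$, with a radius $\varrho$ such that $\gamma\varrho+\Delta/(1-\gamma)+1<\varrho$. By Assumption 2(b), every nonempty word that maps $x_\circ$ into $B$ maps $\mathcal K$ into its own interior.

By Assumption 3(b) and compactness, $\mathcal K$ is covered by finitely many open sets $f_{e_i}^{-1}(\operatorname{int}B)$, where the $e_i$ are words and each of these sets contains $x_\circ$. Put $c_i=s^ke_i$. For large $k$, each $c_i$ maps $B$ into $\operatorname{int}B$. Since $f_s(\mathcal K)\subset\mathcal K$, the open sets $f_{c_i}^{-1}(\operatorname{int}B)$ also cover $\mathcal K$. Shrink them to a cover by compact sets $\mathcal K_i\subset\mathcal K$. Every inclusion now sends a compact set into an open set, so it persists. ∎

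We can now analyze Algorithm 1. For later use, the loops need to close only approximately. Call a word $b$ of length $P$ *good* for the average reward $\bar r$ if
$$d(f_b(x_\circ),x_\circ)\le L^{-16P},\qquad\|M_b(x_\circ)\|\le e^{-\lambda P},\qquad R_b(x_\circ)\ge\bar rP-C.\tag{5}$$

**Lemma 14.** Let $|\bar r|\le C$, and let $b_1,\dots,b_I$ be good words whose lengths satisfy $3\le P_{i+1}/P_i\le5$. Suppose that $P_1$ is bounded and exceeds a sufficiently large constant, that $P_I\le cT$ for a sufficiently small $c$, and that $\sigma\le\min\{\sigma_0,L^{-17P_I}\}$. Then, for suitable constants $m_0,m_1,\sigma_0$ and large $T$, the output of Algorithm 1 satisfies
$$J\ge\bar rT-C(\log T+T/P_I)$$
with probability at least $1-1/T$ over the draws in step 1.

*Proof.* Execute a good word of length $P$ from a state at distance $\varepsilon\le L^{-3P}$ from $x_\circ$. By (1) and (5), the final distance is at most
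$$(e^{-\lambda P}+L^{2P}\varepsilon)\,\varepsilon+L^{-16P}+L^P\sigma\le e^{-\lambda P/2}\varepsilon+2L^{-16P}.$$
The ball of radius $L^{-3P}$ is therefore invariant. After $m_1\doteq\lceil32\log L/\lambda\rceil$ repetitions, the distance is at most $5L^{-16P}\le L^{-15P}$. This is small enough for the next word, whose length is at most $5P$. During each execution, the states stay within $2L^{-2P}$ of those started at $x_\circ$, so the reward is at least $\bar rP-C$.

Suppose that the state is in $B$ after step 1. For small $\sigma_0$, a bounded number $m_0$ of copies of $s$ brings it within $L^{-3P_1}$ of $x_\circ$. The preceding estimates then apply throughout step 3. They also apply in step 4, where the lengths never increase.

Steps 1–3 take at most $C\log T+\frac32m_1P_I\le T$ time steps. Step 4 uses $b_I$ at most $T/P_I$ times and each other word at most four times, and it leaves fewer than $P_1$ steps. Each good word loses at most $C$ relative to $\bar r$, and so does each of the $O(\log T)$ other time steps. The total loss is at most $C(\log T+T/P_I)$.

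By Lemma 13, each draw in step 1 moves the state into $B$ with conditional probability at least $1/N$, and later draws return it to $B$. The probability of ending outside $B$ is thus at most $T^{-2}$. By Markov's inequality, with probability at least $1-1/T$ over the draws, the conditional probability of this event is at most $1/T$. On this event, Assumption 2(b) keeps the state within a bounded distance of the trajectory started at $x_\circ$. The additional loss is at most $CT$, which contributes at most $C$ in expectation. ∎

**Proof of Theorem 4.** Bounded $T$ is absorbed in the constant, so let $T$ be large. Take the trajectory from Lemma 11(b), with average reward $\bar r\ge\rho$. Split it into two halves, keep the half with the larger average reward, and repeat. Retain every second segment obtained in this way. The retained segments have average reward at least $\bar r$, and consecutive lengths satisfy $|n_{i+1}-4n_i|\le3$.

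Use the segments with $n_0\le n_i\le c\min\{T,\log(1/\sigma)\}$, where $n_0$ is a large constant and $c$ is small. Close each of them into a loop at $x_\circ$ with two maneuvers, and apply the construction leading to (4). This gives good words of lengths $P_i=2^jn_i+O(1)$. They satisfy the hypotheses of Lemma 14, and $P_I$ is of order $\min\{T,\log(1/\sigma)\}$. Combining Lemma 14 with Lemma 11(a) proves the theorem. ∎

## Appendix C. Proof of Theorem 5

Let $r^\star=r(x^\star,u^\star)$. A feedback policy can get within $C\sigma$ of $x^\star$ with one maneuver, and it can remain within $C\sigma$ by stabilizing linear feedback. Its return is at least $r^\star T-C-C\sigma T$.

Now fix an action sequence, and let $A=\partial_xf(x^\star,u^\star)$. Split $\mathbb R^D=E\oplus E'$ into the generalized eigenspaces for eigenvalues of modulus greater than one and at most one. For a small $\alpha>0$, choose norms such that $A$ expands $E$ by at least $1+4\alpha$ and has norm at most $1+\alpha$ on $E'$. Equip $\mathbb R^D$ with the maximum of the two norms. Let $\mathcal N$ be a small convex neighborhood of $(x^\star,u^\star)$ on which $\|\partial_xf-A\|\le\alpha$.

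Consider two trajectories in $\mathcal N$ with the same actions and disturbances. Suppose that their difference $(y,z)\in E\oplus E'$ satisfies $|z|\le|y|$. After one step,
$$|y'|\ge(1+3\alpha)|y|,\qquad|z'|\le(1+2\alpha)|y|.$$
The condition $|z|\le|y|$ persists, and the difference grows exponentially.

Fix $t\ge1$ and the disturbances from time $t$ onward. Let $S$ be the set of states $x_t$ for which the state-action pair stays in $\mathcal N$ at times $t,\dots,t+n$. Every line parallel to a fixed nonzero vector of $E$ meets $S$ in a set of diameter at most $Ce^{-cn}$. By Fubini's theorem, $\operatorname{vol}S\le Ce^{-cn}$.

The state $x_t$ is independent of these disturbances. Its density is at most $CL^{Dt}$ by Assumption 1, and at most $C\sigma^{-D}$ because of the preceding disturbance. Hence $\mathbb P(x_t\in S)\le1/2$ for $n=\lceil C\min\{t,\log(1/\sigma)\}\rceil$.

Outside $\mathcal N$, we have $r\le r^\star-c$, since the maximizer is unique and superlevel sets are compact. Each such time window therefore loses a constant in expectation. Placing windows consecutively gives at least $c\max\{\log T,\,T/\log(1/\sigma)\}-C$ disjoint ones. Since $\sigma\log(1/\sigma)\to0$, comparison with the feedback policy proves the claim. ∎

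## Appendix D. Proofs of Theorem 6 and Corollary 7

**Proof of Theorem 6.** We may again assume that $T$ is large. Apply Appendix B to $\tilde f$, with base point $\tilde x_\circ$, to obtain maneuvers, $s$, $B$, and $c_1,\dots,c_N$. In Lemma 13, enlarge $\mathcal X_0$ to include all states within distance one of $\tilde x_\circ$ or of a state in $\mathcal Z$. All these words have bounded length and start in compact sets. Let $\mathcal Z'$ be a product of the torus and a closed Euclidean ball that contains a neighborhood of their trajectories.

For small $\delta$, the conclusion of Lemma 13 holds for $f$, and $f_s$ is a $2/3$-contraction of $B$. Let $x_\circ=\tilde x_\circ+O(\delta)$ be its fixed point. The proof of Lemma 14 applies to $f$ with this base point. Select segments of the reference trajectory as in the proof of Theorem 4, with lengths $n_0\le n\le cT$. It suffices to learn a good word for each segment.

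*Measuring a word.* Fix a segment of length $n$, and put $h=e^{-An}$ for a constant $A$ chosen below. A *probe* of a word $a$ with $|a|\le n+2m$ consists of four parts:

1. $\lceil2N\log T\rceil$ random words $c_i$. They bring the state into $B$, except with probability $T^{-2}$.
2. $O(n)$ copies of $s$. They bring the state within $h^2$ of $x_\circ$, and so reveal $x_\circ$ to that accuracy.
3. The word $s+hv_i$, for one $i\in\{0,\dots,D\}$. Here $v_0=0$, and $\partial_s\tilde f_s(\tilde x_\circ)v_i$ is the $i$th unit vector $\mathbf e_i$ for $i\ge1$.
4. The word $a$.

The observed states at the start of $a$ are $y_0=x_\circ+O(h^2)$ and $y_i=x_\circ+h(\mathbf e_i+O(\delta+h))$. Define $\hat M_a$ by
$$\hat M_a(y_i-y_0)=f_a(y_i)-f_a(y_0),\qquad i=1,\dots,D.$$
By (1), these $D+1$ probes determine $f_a(x_\circ)$ and $M_a(x_\circ)$ up to an error $\eta\doteq CL^{2n}h$.

*Refining a maneuver.* We need two kinds of maneuvers $g$. The first solves $f_{ag}(x_\circ)=y$ for a given word $a$ and target $y$. The second solves $F_g(x_\circ,\ell)=(x_\circ,\ell')$ for given lines.

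In each case, start from the corresponding maneuver of the model. Vary $g$ only in directions orthogonal to the kernel of the derivative of the model's equation. In local coordinates, this gives a square system $\Phi(g)=0$. By Lemma 10 and $C^3$-closeness, $\Phi$ has bounded $C^2$ norm, and its derivative has a bounded inverse near the starting point. In every use below, the initial residual is $O(\delta+L^n\eta)$. For small $\delta$ and large $A$ and $n_0$, there is a root within this order of distance.

Probes evaluate $\Phi$ with error $O(\eta)$. Run Newton's method with finite differences of step $\sqrt\eta$. The distance $\varepsilon_k$ to the root satisfies
$$\varepsilon_{k+1}\le C(\varepsilon_k^2+\sqrt\eta\,\varepsilon_k+\eta).$$
It reaches $O(\eta)$ after $O(\log\log(1/\eta))=O(\log T)$ iterations, each using a bounded number of probes. All probes end within distance one of $\tilde x_\circ$ or of a reference state, so the next probe starts in $\mathcal K$.

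*Building a good word.* Refine a maneuver from $x_\circ$ to the first state of the segment, and append the segment's actions. The resulting trajectory follows the segment within $CL^n\eta$. Then refine and append a maneuver back to $x_\circ$. This gives a word $a_0$ that returns within $O(\eta)$ of $x_\circ$. Its measured Jacobian $M_0\doteq\hat M_{a_0}$ satisfies the hypotheses of Lemma 12, with $|a_0|$ in place of $n$.

For $i=0,\dots,j-1$, refine a maneuver $g_i$ for the two singular directions of $M_i$. A rank-one correction of size $O(\eta)$ turns $\hat M_{g_i}$ into a matrix $G_i$ that maps the first direction exactly to the second and satisfies $\|G_i^{\pm1}\|\le2L^m$. Set $M_{i+1}=M_iG_iM_i$ and $a_{i+1}=a_ig_ia_i$.

Let $b=a_j$, of length $P\le2^{j+1}n$. As in (4), $\|M_j\|\le\frac12e^{-\lambda P}$. The word $b$ has a bounded number of pieces. Each returns from $x_\circ$ to within $O(\eta)$ of $x_\circ$, with a Jacobian within $O(\eta)$ of the corresponding factor of $M_j$. By (1),
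$$d(f_b(x_\circ),x_\circ)+\|M_b(x_\circ)-M_j\|\le CL^{4P}\eta.$$
The same quantity bounds the distance to the reference states along each copy of the segment. Choose $A$ so large that it is at most $L^{-17P}$. Then $b$ satisfies (5).

*Counting rollouts.* Each segment needs $O(\log T)$ successive probes, and different segments can be treated independently. A probe takes $O(n+\log T)$ time steps. One probe for every segment therefore takes at most $C(cT+\log^2T)\le T$ steps in total, if $c$ is small. These probes fit into a single rollout, so $O(\log T)$ rollouts suffice.

The probability that any probe misses $B$ is $O(T^{-2}\log^2T)\le1/T$. Since $P_I$ is of order $T$, Lemma 14 gives (2). ∎

**Proof of Corollary 7.** Give the class of admissible dynamics the topology of $C^3$ convergence on compact sets. This space is separable and metrizable. Theorem 6 assigns a neighborhood to each of its members, so countably many of these neighborhoods cover it. Let $\mathcal B_i=\{f:\|f-\tilde f_i\|_{C^3(\mathcal Z_i')}\le\delta_i\}$, $i\in\mathbb N$, be the corresponding closed balls.

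Collect $\lceil\log T\rceil$ rollouts with independent standard Gaussian actions. Choose the first $i$ for which some member of $\mathcal B_i$ agrees with all observed transitions, and run the algorithm of Theorem 6 with the model $\tilde f_i$.

By controllability and continuity, the data meet any given nonempty open subset of $\mathcal X\times\mathcal U$ with probability tending to one. If $f\notin\mathcal B_i$, there is $\varepsilon>0$ such that no member of $\mathcal B_i$ agrees with $f$ on an $\varepsilon$-dense subset of $\mathcal Z_i'$. Otherwise, $f$ would be a uniform limit of members on $\mathcal Z'_i$ and would inherit their derivative bounds. With probability tending to one, the algorithm therefore chooses the first ball that contains $f$. ∎

## Appendix E. Proofs of Theorems 8 and 9

**Proof of Theorem 8.** The map (3) is invertible, has bounded derivatives in $x$, and has Jacobian determinant $\gamma^K$. Since the angles and $\nabla W$ are bounded, Assumptions 1 and 2 hold.

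In the tangent coordinates $(\mathrm dq,\sqrt\gamma\,(\mathrm dq-\mathrm dv))$, the Jacobian is $\sqrt\gamma A(q)$, where
$$A(q)=\begin{pmatrix}H(q)&-I\\ I&0\end{pmatrix},\qquad H(q)=\frac{(1+\gamma)I-\nabla^2W(q)}{\sqrt\gamma}.$$
At an underdamped configuration $\bar q$, the eigenvalues of $H(\bar q)$ are $2\cos\theta_k$ with $\theta_k\in(0,\pi)$. We impose three conditions.

- (i) Modulo $2\pi$, the sums $\theta_k+\theta_l$ with $k\le l$ are distinct. Each also differs from the negatives of all these sums and from all differences $\theta_{k'}-\theta_{l'}$.
- (ii) The matrix $H'\doteq\partial_{q_1}H(\bar q)$ has no zero entry in an orthonormal eigenbasis of $H(\bar q)$.
- (iii) No nonzero translation of the torus leaves $W$ invariant.

Conditions (i) and (ii) together are open, and they can be achieved by arbitrarily small changes of the second and third derivatives of $W$ at $\bar q$. Condition (iii) holds on the open dense set of potentials with a unique, nondegenerate global minimum.

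*Assumption 3(a).* The actions can prescribe the successive configurations $q_1,\dots,q_n$ freely, as well as any final velocity congruent to $q_n-q_{n-1}$. Fixing the final state constrains only $q_{n-1}$ and $q_n$. It therefore suffices to show that products of the matrices $A(q)$ can map any line to any other. We combine a rank condition with recurrence, in the manner of Jurdjevic and Quinn (1978).

Let $A_\tau=A(\bar q+\tau\mathbf e_1)$, and let $A'$ be its derivative at $\tau=0$. We claim that, for every $y\ne0$, the vectors $A_0^{-t-1}A'A_0^ty$ with $t\ge0$ span $\mathbb R^{2K}$.

Suppose that $p\ne0$ is orthogonal to all of them. Let $\xi_t$ and $\zeta_t$ be the upper halves of $A_0^ty$ and $(A_0^{-\top})^{t+1}p$. Then $\zeta_t^\top H'\xi_t=0$ for all $t\ge0$. Both sequences are nonzero solutions of $\xi_{t+1}+\xi_{t-1}=H(\bar q)\xi_t$. Their components in the eigenbasis thus have the forms $\operatorname{Re}(a_ke^{it\theta_k})$ and $\operatorname{Re}(b_ke^{it\theta_k})$. By (i), the coefficient of each frequency $\theta_k+\theta_l$ must vanish. By (ii), this means
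$$a_kb_l+a_lb_k=0\quad\text{for all }k,l.$$
Choose $k$ with $a_k\ne0$. Taking $l=k$ gives $b_k=0$, and then $b_l=0$ for all $l$. This contradiction proves the claim.

The matrix $A_0$ is diagonalizable with eigenvalues $e^{\pm i\theta_k}$, so it preserves a Euclidean norm, which we now use. By the claim, the map
$$(\tau_0,\dots,\tau_{n-1})\mapsto A_0^{-n}A_{\tau_{n-1}}\cdots A_{\tau_0}y$$
is a submersion at zero for large $n$. By the implicit function theorem and compactness, there is $\varepsilon>0$ such that its image contains the $\varepsilon$-ball around $y$, for all unit vectors $y$ and all large $n$. Choose such an $n$ with $\|A_0^n-I\|<\varepsilon/2$. Every unit vector can then be mapped to every point within $\varepsilon/2$ of it. Since the unit sphere is connected, Assumption 3(a) follows.

*Assumption 3(b).* Drive two states $(q,v)$ and $(q+\xi,v+\omega)$ with the same actions, and put $\psi_\xi(q)=W(q+\xi)-W(q)$. Their difference evolves by
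$$\omega'=\gamma\omega-\nabla\psi_\xi(q),\qquad\xi'=\xi+\omega'.$$
The point $z\doteq\xi+\gamma\omega/(1-\gamma)$ of the torus therefore evolves by $z'=z-\nabla\psi_\xi(q)/(1-\gamma)$. After the first step, we may choose $q$ freely. Choosing a maximizer of $\psi_\xi$ at every step keeps $z$ fixed, while $\omega\to0$ and $\xi\to z$.

Let $z_*$ be a point closest to zero in the closure of the values of $z$ reachable after the first step. Represent it by a shortest vector, and let $\psi=\psi_{z_*}$. Waiting until $\xi$ is close to $z$ and then choosing an arbitrary $q$ shows that $z_*-\nabla\psi(q)/(1-\gamma)$ also lies in this closure. By minimality,
$$2(1-\gamma)\langle\nabla\psi(q),z_*\rangle\le|\nabla\psi(q)|^2\le C(\max\psi-\psi(q)),$$
where the last inequality holds because $\nabla\psi$ is Lipschitz.

Let $q_*$ maximize $\psi$. The function $\mu(\tau)=\max\psi-\psi(q_*-\tau z_*)$ is nonnegative and satisfies $\mu(0)=0$ and $\mu'\le C\mu$. By Grönwall's inequality, it vanishes for $\tau\ge0$. Telescoping gives
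$$n\max\psi=W(q_*)-W(q_*-nz_*)\quad\text{for all }n\in\mathbb N,$$
so $\max\psi=0$. Since $\psi$ has mean zero, it vanishes identically, and (iii) gives $z_*=0$.

The difference of the two states can thus be made arbitrarily small. Two more steps bring the first state to any chosen $x_\circ$, and they enlarge the difference by at most $L^2$. ∎

**Proof of Theorem 9.** A feedback policy reaches $(\pi,0)$ in two steps and stays there, so its return is at least $T-C$.

*Underdamped case.* Let $\gamma<1$ and $\beta>(1-\sqrt\gamma)^2$. Since $W''=\beta\cos q$, there is an open interval of underdamped configurations. Choose one with $H(\bar q)\ne0$ and $\sin\bar q\ne0$. Then (i)–(iii) hold.

At the upright equilibrium, the linearization is controllable. Its characteristic polynomial $\mu^2-(1+\gamma+\beta)\mu+\gamma$ is negative at $\mu=1$, so it has a root greater than one. Theorems 4 and 5 give $\Gamma(T,0)=\Theta(\log T)$.

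*Frictionless case.* For $\gamma=1$, every action preserves area. Under any fixed sequence, the density of $x_t$ has the same bound as that of $\nu$. A small neighborhood of $(\pi,0)$ therefore has probability at most $1/2$ at all times, and every step loses a constant.

*Overdamped or critical case.* Let $\beta\le(1-\sqrt\gamma)^2$. We use the monotonicity of the overdamped pendulum (cf. Forni and Sepulchre, 2016). Fix the actions and $v_0$, lift $q$ to $\mathbb R$, and let $p_t=\partial q_t/\partial q_0$. With $p_{-1}=p_0=1$,
$$p_{t+1}=(1+\gamma-\beta\cos q_t)p_t-\gamma p_{t-1}.$$
Since $1+\gamma-\beta\ge2\sqrt\gamma$, induction gives $p_t\ge\sqrt\gamma\,p_{t-1}>0$. The quantity $\phi_t\doteq p_t-\gamma p_{t-1}$ then satisfies
$$(1-\sqrt\gamma)p_t\le\phi_t\le p_t,\qquad\phi_{t+1}=\phi_t-\beta p_t\cos q_t.$$
Hence $\phi_{t+1}\ge\sqrt\gamma\,\phi_t$ always, and $\phi_{t+1}\ge(1+\beta/2)\phi_t$ whenever $\cos q_t\le-1/2$.

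Increasing $q_0$ by $2\pi$ increases $q_T$ by $2\pi$, so $\int_0^{2\pi}p_T\,\mathrm dq_0=2\pi$. Since $\nu$ has a bounded density and compact support, $\mathbb E\log\phi_T\le\log\mathbb E\,p_T\le C$. Let $S$ be the expected number of times $t<T$ with $\cos q_t>-1/2$. Then
$$(T-S)\log(1+\beta/2)+S\log\sqrt\gamma\le C,$$
so $S\ge cT-C$. Each of these steps loses at least $1/2$, which proves $\Gamma(T,0)=\Omega(T)$. ∎
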